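\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\F}{\mathcal F}
\newcommand{\cc}{\mathfrak c}
\newcommand{\mm}{\mathfrak m}
\newcommand{\hs}{\widehat s}
\newcommand{\hK}{\widehat K}
\newcommand{\one}{\mathbf 1}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[Kernel selection with heavy-tailed outputs]{Kernel Selection in Nonparametric Regression with Heavy-Tailed Outputs}
\author{Claude}
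\date{Autonomous unpublished manuscript}
\keywords{PCO method ; Oracle inequalities ; Heavy tails ; Bandwidth selection ; Projection estimators.}
\begin{abstract}
In the model $Y=b(X)+\sigma(X)\varepsilon$, Halconruy and Marie (2020) proved an oracle inequality with remainder $\log(n)^5/n$ for the PCO method, under an exponential moment condition. We find the exact worst-case order of the remainder for the same estimator. For $M\le n$ arbitrary kernels, it is $(\log(M)/n)^{1-2/p}$ under a moment of order $p\ge2$, and $(\log(n)\log(M)/\log\log(M))^2/n$ under an exponential moment. For anisotropic bandwidth selection and anisotropic trigonometric projections, the polynomial loss disappears: a conditional second moment gives the remainder $\log(n)^d/n$, and a conditional moment of any order $p>2$ gives $1/n$.
\end{abstract}
\maketitle
\tableofcontents
\noindent\textbf{MSC2010:} 62G05 ; 62G08.

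\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be an i.i.d. sample in $\R^d\times\R$ such that $X_1$ has a density $f$. Fix a Borel function $\ell:\R\to\R$ and put $Z_i:=\ell(Y_i)$. Each kernel $K:\R^d\times\R^d\to\R$ defines an estimator
\[
\hs_K(x):=\frac1n\sum_{i=1}^nZ_iK(X_i,x)\qquad\text{of}\qquad s(x):=\E(Z_1|X_1=x)f(x).
\]
The main example is the regression model
\begin{equation}\label{model}
Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,
\end{equation}
with a standardized noise $\varepsilon_i$ independent of $X_i$. For $\ell=\mathrm{Id}_\R$, the target is $s=bf$. Convolution kernels then give the numerator of the Nadaraya-Watson estimator, and projection kernels give orthogonal series estimators. For $\ell=1$, the target is $f$.

The Penalized Comparison to Overfitting (PCO) method was introduced for density estimation by Lacour, Massart and Rivoirard \cite{LMR17}, as a simpler alternative to the method of Goldenshluger and Lepski \cite{GL11}. Comte and Marie \cite[Theorem 4.2]{CM} carried it over to bandwidth selection for $bf$. Halconruy and Marie \cite[Theorem 3.2]{HM} treated any set $\Kn$ of at most $n$ kernels in the sense of Lerasle et al. \cite{LMRB16}. Under five conditions on $\Kn$, and if $Z_1$ has an exponential moment, they proved that the selected kernel $\hK$ satisfies
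\begin{equation}\label{HM}
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)\min_{K\in\Kn}\E\|\hs_K-s\|^2+\frac{\cc}{\vartheta}\left(\|s_{K_0}-s\|^2+\frac{\log(n)^5}{n}\right)
\end{equation}
for $\vartheta\in]0,1[$. Here $\|.\|$ is the norm of $\LL^2(\R^d)$, $s_K:=\E(\hs_K)$, and $K_0$ is the overfitting kernel. Both papers truncate the outputs and apply the exponential inequality for U-statistics of \cite{HRB03}. This approach is costly for heavy tails: in \cite[Remark 2.10]{HM}, a remainder $n^{\epsilon-1}$ requires more than $24/\epsilon-8$ moments. The more recent work \cite{LMR25} extends PCO to $\ell_p$ losses, for light-tailed noise.

Polynomial moments are known to suffice for other selection rules. See Baraud \cite{B02} for penalized least squares, and Mitchell and van de Geer \cite{MvdG} for empirical risk minimization. For the present problem with $d=1$, \cite[Theorem 3.2]{CM} gives the remainder $\log(n)^2/n$ for the Goldenshluger-Lepski method under a sixth moment, on a sparse grid and with a leading constant larger than one.

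We keep the PCO rule unchanged and improve (\ref{HM}) as follows.
\begin{itemize}
\item \emph{Arbitrary sets of $M$ kernels} (Theorem \ref{general}). Two of the five conditions suffice, and the minimum moves inside the expectation. Under a moment of order $p\ge2$, the remainder is $(\log(M)/n)^{1-2/p}$. Under the hypotheses of (\ref{HM}), it is $\log(n)^4/(n(\log\log n)^2)$. Both orders are attained (Proposition \ref{lower_general}).
\item \emph{Anisotropic bandwidths and projections} (Theorems \ref{bandwidth} and \ref{projection}). If $\E(Z_1^2|X_1=.)f$ is bounded, the remainder is $\log(n)^d/n$. In Model (\ref{model}), the noise thus needs nothing beyond its variance. If this boundedness also holds for some order $p>2$, the remainder is $1/n$. For bandwidths, the grid may have any cardinality, and the order $\log(n)^d/n$ is attained when $p=2$ (Proposition \ref{lower_bandwidth}).
\end{itemize}
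No exponential inequality for U-statistics is needed. Instead, the random part of the criterion is divided by a random norm comparable to the loss, and this ratio is controlled by the moments of linear statistics.

Section \ref{section_risk} presents the kernels sets and compares the loss of $\hs_K$ with its empirical variance. Section \ref{section_selection} states the oracle inequalities and the lower bounds. The proofs are in the two appendices.

\section{Risk bound}\label{section_risk}
We always assume that $\E(Z_1^2)<\infty$ and $s\in\LL^2(\R^d)$. Let $\Kn$ be a set of at most $M$ symmetric Borel kernels, where $M\ge16$ is an integer. For a real random variable $U$, write
\[
[U]_p:=\E(|U|^p)^{1/p}\quad\text{and}\quad[U]_{\exp}:=\inf\{a>0:\E(e^{|U|/a})\le2\}.
\]
The second quantity is finite if and only if $U$ has an exponential moment.

\begin{assumption}\label{assumption_K}
There is $\mm>0$ such that, for all $K\in\Kn$ and $\psi\in\LL^2(\R^d)$,
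\[
\sup_{x\in\R^d}\|K(x,.)\|^2\le\mm n\quad\text{and}\quad\E(\langle K(X_1,.),\psi\rangle^2)\le\mm\|\psi\|^2.
\]
\end{assumption}
\noindent These are items (1) and (4) of \cite[Assumption 2.1]{HM}. When $f$ is bounded, they hold for the two following sets (see \cite[Propositions 2.2 and 2.3]{HM}).

The first set is $\mathcal K_k(\mathcal H):=\{K_h\,;\,h\in\mathcal H\}$, where $\mathcal H$ is any finite subset of $[n^{-1/d},1]^d$ and
\[
K_h(x',x):=k_h(x'-x),\qquad k_h(x):=\prod_{q=1}^d\frac1{h_q}k\left(\frac{x_q}{h_q}\right).
\]
Let $\F k(\omega):=\int e^{-\mathbf i\omega x}k(x)dx$ and $\dot k(x):=(xk(x))'$.

\begin{assumption}\label{assumption_k}
The function $k$ is even and locally absolutely continuous, and $k,\dot k\in\LL^1(\R)\cap\LL^2(\R)$. There are $r>0$ and $\mathfrak a\ge1$ such that, for all $\omega\in\R$,
\[
1-|\F k(\omega)|\ge\mathfrak a^{-1}(1\wedge|\omega|^r)\quad\text{and}\quad|1-\F k(\omega)|+|\F\dot k(\omega)|\le\mathfrak a(1\wedge|\omega|^r).
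\]
\end{assumption}

\begin{proposition}\label{examples}
Assumption \ref{assumption_k} holds:
\begin{enumerate}
\item with $r=2$, for any even absolutely continuous probability density such that $k,\dot k\in\LL^2(\R)$ and $\int(1+x^2)(k+|\dot k|)<\infty$, such as the Gaussian and Epanechnikov kernels;
\item with $r=2j$, for the higher order kernels defined by $\F k(\omega)=1-(1-e^{-\omega^2/2})^j$, $j\in\mathbb N^*$. The simulations of \cite{CM} use $j=4$.
\end{enumerate}
\end{proposition}

The second set is $\mathcal K_\varphi(m_{\max}):=\{K_m\,;\,m\in\{1,\dots,m_{\max}\}^d\}$, where $m_{\max}^d\le n$, $(\varphi_j)_{j\ge1}$ is orthonormal in $\LL^2(\R)$ and
\[
K_m(x',x):=\prod_{q=1}^d\sum_{j=1}^{m_q}\varphi_j(x_q')\varphi_j(x_q).
\]

\begin{assumption}\label{assumption_phi}
There are $\mathfrak b\ge1$ and an interval $I$, with $X_1\in I^d$ a.s., such that $\varphi_j^2\le\mathfrak b$ on $\R$ and $\varphi_1^2+\dots+\varphi_j^2\ge j/\mathfrak b$ on $I$, for every $j\ge1$.
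\end{assumption}
\noindent For inputs in $[0,1]^d$, the trigonometric basis qualifies with $\mathfrak b=2$, and the Walsh basis with $\mathfrak b=1$.

For these two sets, the tails are measured conditionally on the input. For $p\ge2$, put
\[
v_p(x):=\E(|Z_1|^p|X_1=x)f(x)\quad\text{and}\quad\sigma_p:=\|v_2\|_\infty^{1/2}\vee\|v_p\|_\infty^{1/p}.
\]
In Model (\ref{model}) with $\ell=\mathrm{Id}_\R$, we have $v_2=(b^2+\sigma^2)f$ and $v_p\le2^p(|b|^p+|\sigma|^p\E|\varepsilon_1|^p)f$. Since $s^2\le v_2f$,
\begin{equation}\label{norm_s}
\|s\|\le\sigma_2\le\sigma_p.
\end{equation}

The empirical variance term of $\hs_K$ is
\[
D_K:=\frac1{n^2}\sum_{i=1}^nZ_i^2\|K(X_i,.)\|^2.
\]
With heavy tails, $D_K$ and the stochastic error may both be far from their expectations. They nevertheless stay close to each other.

\begin{proposition}\label{variance}
Let $p\ge2$. Let $K$ belong to $\mathcal K_k(\mathcal H)$ under Assumption \ref{assumption_k}, or to $\mathcal K_\varphi(m_{\max})$ under Assumption \ref{assumption_phi}. Then
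\[
\left[\|\hs_K-s_K\|-D_K^{1/2}\right]_p\le\cc\frac{\sigma_p}{\sqrt n},
\]
where $\cc$ depends only on $p$, $d$, and $k$ or $\mathfrak b$.
\end{proposition}
\noindent For arbitrary kernels, a one-sided comparison holds uniformly.

\begin{theorem}\label{small_ball}
Under Assumption \ref{assumption_K}, for every $u\in\LL^2(\R^d)$ and $\tau>0$,
\[
\E\left(\max_{K\in\Kn}(D_K-80\|\hs_K-u\|^2)_+\right)\le\cc\mm\left(\frac{\tau^2\log(M)}n+\E(Z_1^2\one_{|Z_1|>\tau})\right),
\]
where $\cc$ is a universal constant.
\end{theorem}

\section{Kernel selection}\label{section_selection}
Fix $K_0\in\Kn$. As in \cite{HM}, $\hK$ is a measurable minimizer over $\Kn$ of
\[
\crit(K):=\|\hs_K-\hs_{K_0}\|^2+\frac2{n^2}\sum_{i=1}^n\langle K(X_i,.),K_0(X_i,.)\rangle Z_i^2.
\]
In \cite{HM}, $K_0$ maximizes $\sup_x|K(x,x)|$. Our lower bounds use this choice, while Theorems \ref{general} and \ref{bandwidth} hold for any $K_0$. The benchmark is
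\[
O_n:=\E\left(\min_{K\in\Kn}\|\hs_K-s\|^2\right)\le\min_{K\in\Kn}\E\|\hs_K-s\|^2.
\]

\begin{theorem}\label{general}
Under Assumption \ref{assumption_K}, let $\mathfrak r_n$ be either
\[
[Z_1]_p^2\left(\frac{\log M}n\right)^{1-2/p}\ (p\ge2)\qquad\text{or}\qquad[Z_1]_{\exp}^2\frac{\log(n)^2}n\left(\frac{\log M}{\log\log M}\right)^2.
\]
Then
\begin{equation}\label{pathwise}
\|\hs_{\hK}-s\|\le\min_{K\in\Kn}\|\hs_K-s\|+2\|s_{K_0}-s\|+\Delta,
\end{equation}
where $\E(\Delta^2)\le\cc\mm\mathfrak r_n$. Consequently, for every $\vartheta\in]0,1[$,
\[
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)O_n+\frac\cc\vartheta\left(\|s_{K_0}-s\|^2+\mm\mathfrak r_n\right).
\]
The constant $\cc$ depends only on $p$ in the first case and is universal in the second.
\end{theorem}
\noindent With $M=n\vee16$, the second case implies (\ref{HM}). Neither remainder can be reduced, even at the price of a larger leading constant.

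\begin{proposition}\label{lower_general}
Let $d=1$, $p\ge2$ and $16\le M\le n$. For each item below, there are a distribution of $(X_1,Z_1)$ with $\|f\|_\infty\le1$, and a set of at most $M$ continuous kernels fulfilling Assumption \ref{assumption_K} with $\mm=1$, such that $O_n=0$, $s_K=s=0$ for all $K$, and the item holds:
\begin{enumerate}
\item $[Z_1]_p=1$ and $\E\|\hs_{\hK}-s\|^2\ge\cc(\log(M)/n)^{1-2/p}$;
\item $[Z_1]_{\exp}\le1$ and $\E\|\hs_{\hK}-s\|^2\ge\cc(\log(n)\log(M)/\log\log(M))^2/n$;
\item (for $M=n$) $Z_1$ is independent of $X_1$, $[Z_1]_p=1$, and $\E\|\hs_{\hK}-s\|^2\ge\cc n^{-1+2/(3p)}$.
\end{enumerate}
Here $\cc>0$ is universal.
\end{proposition}
\noindent In item (3), $\sigma_p\le1$. So, for arbitrary kernels, conditional moments do not prevent a polynomial loss. The structure of the two sets of Section \ref{section_risk} does prevent it.

\begin{theorem}\label{bandwidth}
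Let $\Kn=\mathcal K_k(\mathcal H)$, under Assumption \ref{assumption_k}, and let $\vartheta\in]0,1[$.
\begin{enumerate}
\item If $\sigma_2<\infty$, then (\ref{pathwise}) holds with $\E(\Delta^2)\le\cc\sigma_2^2\log(n)^d/n$, and
\[
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)O_n+\frac\cc\vartheta\left(\|s_{K_0}-s\|^2+\sigma_2^2\frac{\log(n)^d}n\right),
\]
where $\cc$ depends only on $k$ and $d$.
\item If $\sigma_p<\infty$ for some $p>2$, then
\[
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)O_n+\frac\cc\vartheta\left(\|s_{K_0}-s\|^2+\frac{\log(e/\vartheta)^d}n\right),
\]
where $\cc$ depends only on $k$, $d$, $p$, $\sigma_p$ and the distribution of $Z_1$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{lower_bandwidth}
Let $k$ be the standard Gaussian density and $\mathcal H=\{2^{-j}\,;\,j\in\mathbb N,\ 2^{jd}\le n\}^d$. For $n$ large enough, there is a distribution of $(X_1,Z_1)$ such that $\sigma_2=1$, $s_{K_0}=s=0$, $O_n\le1/n$ and
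\[
\E\|\hs_{\hK}-s\|^2\ge\cc\frac{\log(n)^d}n,
\]
where $\cc>0$ depends only on $d$.
\end{proposition}
\noindent For projections, the bias of $K_0$ also drops out of the remainder.

\begin{theorem}\label{projection}
Let $\Kn=\mathcal K_\varphi(m_{\max})$, under Assumption \ref{assumption_phi}. Let $K_0=K_{(m_{\max},\dots,m_{\max})}$ and $\vartheta\in]0,1[$.
\begin{enumerate}
\item If $\sigma_2<\infty$ then, with $\cc$ depending only on $\mathfrak b$ and $d$,
\[
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)O_n+\frac{\cc\sigma_2^2}{\vartheta^{2d+1}}\cdot\frac{\log(n)^d}n.
\]
\item If $\sigma_p<\infty$ for some $p>2$ then, with $\cc$ depending only on $\mathfrak b$, $d$, $p$, $\sigma_p$ and the distribution of $Z_1$,
\[
\E\|\hs_{\hK}-s\|^2\le(1+\vartheta)O_n+\frac{\cc\log(e/\vartheta)^d}{\vartheta^{2d+1}}\cdot\frac1n.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds concern the PCO rule, and their distributions depend on $n$. They show optimality uniformly over each moment class. No optimality is claimed for the powers of $\vartheta$, nor for the logarithm in Theorem \ref{projection}.(1). The condition $\sigma_p<\infty$ neither implies nor follows from an exponential moment. The other examples of \cite{HM}, such as histograms, are covered by Theorem \ref{general} only.
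\end{remark}

\appendix
\section{Details on kernels sets: proofs of Propositions \ref{examples}, \ref{lower_general} and \ref{lower_bandwidth}}
In both appendices, $\cc$ is a positive constant that may change at each occurrence. It has the dependences allowed in the statement being proved.

\subsection{Proof of Proposition \ref{examples}}
In case (1), $|\F k|<1$ outside $0$, $\F k$ vanishes at infinity, and $1-\F k(\omega)\sim\frac{\omega^2}2\int x^2k$ at $0$. The function $xk(x)$ has limits at $\pm\infty$ because $\dot k\in\LL^1$, and these limits are zero because $k\in\LL^1$. So $\dot k$ is even with integral $0$, which gives $|\F\dot k(\omega)|\le\cc(1\wedge\omega^2)$.

In case (2), $k$ is a linear combination of Gaussian densities and $0\le\F k\le1$. Moreover, $1-\F k(\omega)$ is of exact order $1\wedge\omega^{2j}$, and $\F\dot k(\omega)=-\omega(\F k)'(\omega)=j\omega^2e^{-\omega^2/2}(1-e^{-\omega^2/2})^{j-1}$. \qed

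\subsection{Proof of Proposition \ref{lower_general}}
Let $N\le n$, $\tau>0$ and $\varpi\in]0,1]$, to be chosen. Put $C_j:=[2j,2j+1/n]$ for $1\le j\le N$, $C:=\bigcup_jC_j$ and $f:=\one_C+(1-N/n)\one_{[-2,-1]}$. Let $\phi_j$ be the trapezoidal function equal to $\sqrt{n/2}$ on $C_j$, with two ramps of width $3/(2n)$. Let $\phi_0$ be the triangular function centered at $0$, of height $\sqrt n$ and half-width $3/(2n)$. These functions have unit norms and disjoint supports.

For $J\subset\{0,\dots,N\}$, put $K_J(x',x):=\sum_{j\in J}\phi_j(x')\phi_j(x)$. The set $\Kn$ consists of $K_0:=K_{\{0,\dots,N\}}$ and of the $K_J$, $J\in\mathcal J$, where $\mathcal J$ is a family of subsets of $\{1,\dots,N\}$ containing $\emptyset$. Assumption \ref{assumption_K} holds with $\mm=1$, and $K_0$ is the only maximizer of $\sup_xK(x,x)$.

Let $\epsilon_i\in\{-1,0,1\}$ be symmetric and independent of $X_i$, with $\PP(\epsilon_i\ne0)=\varpi$. Take $Z_i=\tau\epsilon_i\one_C(X_i)$ for items (1) and (2), and $Z_i=\tau\epsilon_i$ for item (3). Then $s=s_K=0$, and $O_n=0$ because $\hs_{K_\emptyset}=0$.

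These examples fit the framework of \cite{HM}. Its Assumptions 2.1.(2) and 3.1 are trivial here, and its Assumption 2.1.(3) follows from 2.1.(4) by conditioning. To make $(X_i,Y_i)$ absolutely continuous, let $Y_i$ be $Z_i$ plus an independent uniform variable on $[-\tau/4,\tau/4]$, and let $\ell$ round to the nearest multiple of $\tau$.

Put $S_j:=\sum_i\epsilon_i\one_{C_j}(X_i)$, $N_j:=\sum_i|\epsilon_i|\one_{C_j}(X_i)$ and $S_0=N_0:=0$. Then
\[
\|\hs_{K_J}\|^2=\frac{\tau^2}{2n}\sum_{j\in J}S_j^2\quad\text{and}\quad\crit(K_J)=\|\hs_{K_0}\|^2-\frac{\tau^2}{2n}\sum_{j\in J}(S_j^2-2N_j).
\]
Hence
\begin{equation}\label{lower_1}
\|\hs_{\hK}\|^2\ge\frac{\tau^2}{2n}\max_{J\in\mathcal J}\sum_{j\in J}(S_j^2-2N_j).
\end{equation}
For an integer $3\le\kappa\le n$, let $A_j:=\{S_j=N_j=\kappa\}$. On $A_j$, we have $S_j^2-2N_j\ge\kappa^2/3$. Since $(1-1/n)^n\ge1/4$,
\[
\pi_\kappa:=\PP(A_j)\ge\frac14\binom n\kappa\left(\frac\varpi{2n}\right)^\kappa\ge\frac14\left(\frac\varpi{2\kappa}\right)^\kappa
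\]
and, for $j\ne j'$, $\PP(A_j\cap A_{j'})\le\binom n\kappa^2(\varpi/(2n))^{2\kappa}\le16\pi_\kappa^2$. The Cauchy-Schwarz inequality applied to $\sum_j\one_{A_j}$ gives
\begin{equation}\label{lower_2}
\PP(A_1\cup\dots\cup A_N)\ge\left(16+\frac1{N\pi_\kappa}\right)^{-1}.
\end{equation}
\begin{enumerate}
\item Take $\varpi=1$, $N=\lfloor\log_2M\rfloor-1$, $\tau=(n/N)^{1/p}$ and $\kappa=3$, and let $\mathcal J$ contain all subsets. By (\ref{lower_1}), the risk is at least $3\pi_3\tau^2N/(2n)\ge\cc(N/n)^{1-2/p}$.
\item Take $\varpi=1$, $N=\lfloor\sqrt M\rfloor$ and $\tau=\log(n)/2$, and let $\mathcal J$ consist of $\emptyset$ and the singletons. Then $\E(e^{|Z_1|})\le1+N/\sqrt n\le2$. Let $\kappa$ be the largest integer such that $(2\kappa)^\kappa\le N\vee216$. Then $\kappa\ge3$, $\kappa\ge\cc\log(M)/\log\log(M)$ and $N\pi_\kappa\ge\cc$. By (\ref{lower_1}) and (\ref{lower_2}), the risk is at least $\cc\tau^2\kappa^2/n$.
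\item Take $\varpi=n^{-1/3}$, $N=n-2$, $\tau=\varpi^{-1/p}$, $\kappa=3$, and $\mathcal J$ as in (2). Again $N\pi_3\ge\cc$, so the risk is at least $\cc\tau^2/n$. \qed
\end{enumerate}

\subsection{Proof of Proposition \ref{lower_bandwidth}}
Let $X_1$ be uniform on $[0,1]^d$. Independently, let $Z_1=\pm\sqrt n$ with probability $1/(2n)$ each, and $Z_1=0$ otherwise. Then $\sigma_2=1$, $s=0$, and the bandwidth $(1,\dots,1)$ has risk $(4\pi)^{-d/2}/n$. Write $h_{\min}$ for the smallest value in the grid, $h_0:=(h_{\min},\dots,h_{\min})$ and $V_h:=\prod_qh_q$.

With probability at least $\cc$, exactly two of the $Z_i$ are nonzero and both are positive. Work on this event. Let $\delta$ be the difference of the two corresponding inputs, which are still independent and uniform. For every $h$,
\[
\frac2{(4\pi)^{d/2}nV_h}\le\|\hs_{K_h}\|^2\le\frac4{(4\pi)^{d/2}nV_h}
\]
and
\[
Q(h):=\|\hs_{K_0}\|^2-\crit(K_h)=\frac4n(k_h*k_{h_0})(\delta)-\|\hs_{K_h}\|^2.
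\]
Since $k_h*k_{h_0}\le(2\pi)^{-d/2}/V_h$, we have $Q(h)\le2^{1+d/2}\|\hs_{K_h}\|^2$.

Suppose that $h_{\min}\le|\delta_q|\le1/8$ for all $q$, and choose $h\in\mathcal H$ with $4|\delta_q|\le h_q\le8|\delta_q|$. Then
\[
(k_h*k_{h_0})(\delta)\ge\prod_{q=1}^d\frac{e^{-1/32}}{(17\pi/8)^{1/2}h_q}\ge\frac{1.3^d}{(4\pi)^{d/2}V_h}.
\]
So $Q(h)\ge\cc/(n\prod_q|\delta_q|)$. The selected bandwidth maximizes $Q$, hence $\|\hs_{\hK}\|^2\ge\cc/(n\prod_q|\delta_q|)$. The $|\delta_q|$ are independent, with a density larger than $1$ on $[0,1/8]$. Integrating over $[h_{\min},1/8]^d$ gives the result, since $h_{\min}\le2n^{-1/d}$. \qed

\section{Proofs of risk bounds}
All the upper bounds are trivial if $Z_1=0$ a.s., so this case is excluded.

\subsection{Preliminary results}
An \emph{array} is a sequence $a=(a_1,\dots,a_n)$ with $a_i=\Phi(X_i,Y_i)$, where $\Phi$ is a Borel map into $\LL^2(\R^d)$ and $\E\|a_1\|^2<\infty$. An element of $\LL^2(\R^d)$ is identified with a constant array. The array $\xi_K$ is defined by $\xi_{K,i}:=Z_iK(X_i,.)$. For two arrays $a$ and $a'$, put
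\begin{gather*}
\overline a:=\frac1n\sum_ia_i,\qquad D(a):=\frac1{n^2}\sum_i\|a_i\|^2,\qquad T(a,a'):=\frac1{n^2}\sum_{i\ne j}\langle a_i,a_j'-\E a_1'\rangle,\\
N(a)^2:=\|\overline a\|^2+D(a),\qquad\rho(a)^2:=\left(1-\frac1n\right)\|\E a_1\|^2+D(a).
\end{gather*}
Note that $D^{1/2}$ and $N$ are seminorms, and that $T$ is bilinear. For $L\in\mathbb N^*$, put
\[
\lambda_{p,L}(a):=\sup\left\{\left[\max_{l\le L}|\langle\psi_l,\overline a-\E a_1\rangle|\right]_p\ ;\ \|\psi_1\|,\dots,\|\psi_L\|\le1\right\},
\]
where the $\psi_l$ are deterministic. By convention, $0/0=0$.

\begin{lemma}\label{decoupling}
Let $p\ge2$.
\begin{enumerate}
\item For all arrays $a^1,\dots,a^L,a'$,
\[
\left[\max_{l\le L}\frac{|T(a^l,a')|}{N(a^l)}\right]_p\le2\lambda_{p,L}(a').
\]
\item For every array $a$,
\begin{equation}\label{identity}
\|\overline a\|^2-\rho(a)^2=T(a+\E a_1,a),\qquad N(a)\vee N(a+\E a_1)\le3(\|\overline a\|+\rho(a)),
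\end{equation}
and $[\|\overline a\|-\rho(a)]_p\le6\lambda_{p,1}(a)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{criterion}
Let $u\in\LL^2(\R^d)$. Put $y_K:=\|\hs_K-u\|$, $T_K:=T(\xi_K-u,\xi_{K_0})$ and $\delta:=\|(1-1/n)s_{K_0}-u\|$. For every $K\in\Kn$,
\begin{equation}\label{basic}
y_{\hK}^2\le y_K^2+2(|T_K|+|T_{\hK}|)+2\delta(y_K+y_{\hK}).
\end{equation}
If $\Lambda\ge0$ and $|T_K|\le\Lambda(y_K+\Lambda)$ for all $K$, then $y_{\hK}\le\min_Ky_K+2\delta+4\Lambda$.
\end{lemma}

\begin{lemma}\label{maximal}
In the setting of Theorem \ref{general}, $\lambda_{2,M}(\xi_{K_0})^2\le\cc\mm\mathfrak r_n$. Moreover, there is $\tau>0$ such that
\begin{equation}\label{tau}
\frac{\tau^2\log(M)}n+\E(Z_1^2\one_{|Z_1|>\tau})\le\cc\mathfrak r_n.
\end{equation}
\end{lemma}

\begin{lemma}\label{weak}
Let $p\ge2$. Let $K$ be a kernel whose integral operator has norm at most $c_0$ on $\LL^2(\R^d)$, and such that $\sup_x\|K(x,.)\|^2\le c_0^2n$. Then $\lambda_{p,1}(\xi_K)\le\cc c_0\sigma_p/\sqrt n$, where $\cc$ depends only on $p$.
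\end{lemma}
\noindent For $l\in\mathbb N^d$, write $|l|:=l_1+\dots+l_d$. Put $\Omega:=\{\sum_iZ_i^2\ge n\E(Z_1^2)/2\}$.

\begin{lemma}\label{summation}
Let $p>2$, $\eta,\theta\in]0,1]$ and $c_1,c_2>0$. Let $\mathcal L\subset\mathbb N^d$ have at most $c_1(\log(n)/\eta)^d$ elements, and let $\Lambda_l$, $l\in\mathcal L$, be random variables with $[\Lambda_l]_p\le c_1/\sqrt n$. Then
\[
\E\left(\max_{l\in\mathcal L}\left(\Lambda_l^2-\frac{c_2\theta^2e^{\eta|l|}}n\one_\Omega\right)_+\right)\le\frac\cc n\left(\frac{\log(e/\theta)}\eta\right)^d,
\]
where $\cc$ depends only on $c_1$, $c_2$, $p$, $d$ and the distribution of $Z_1$.
\end{lemma}

\subsubsection{Proof of Lemma \ref{decoupling}}
(1) We use the classical decoupling by a random subset (see \cite[Section 6.1]{V18}). Let $J$ be a uniform random subset of $\{1,\dots,n\}$, independent of the sample, and put
\[
G_J^l:=\frac2n\sum_{i\in J}a_i^l,\qquad\nu_J:=\frac1n\sum_{j\notin J}(a_j'-\E a_1'),\qquad W_J:=\max_{l\le L}\frac{|\langle G_J^l,\nu_J\rangle|}{\|G_J^l\|}.
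\]
For $i\ne j$, $\PP(i\in J,j\notin J)=1/4$, so $T(a^l,a')=2\E_J\langle G_J^l,\nu_J\rangle$. Also, $G_J^l=\overline{a^l}+n^{-1}\sum_i\epsilon_ia_i^l$ with independent signs $\epsilon_i$, so $\E_J\|G_J^l\|^2=N(a^l)^2$. By the Cauchy-Schwarz and Jensen inequalities,
\[
|T(a^l,a')|\le2N(a^l)\E_J(W_J^p)^{1/p}.
\]
For a fixed $J$, the $G_J^l$ are independent of $\nu_J$. Moreover, $\nu_J$ is the conditional expectation of $\overline{a'}-\E a_1'$ given the observations outside $J$. Conditioning on the $G_J^l$ and using Jensen's inequality, we get $[W_J]_p\le\lambda_{p,L}(a')$. This proves (1).

(2) Let $\alpha:=\E a_1$. The cross terms cancel in the sum defining $T(a+\alpha,a)$, so
\[
T(a+\alpha,a)=\frac1{n^2}\sum_{i\ne j}(\langle a_i,a_j\rangle-\|\alpha\|^2)=\|\overline a\|^2-\rho(a)^2.
\]
Next, $N(a)\le\|\overline a\|+\rho(a)$ and $N(\alpha)^2=(1+1/n)\|\alpha\|^2\le3\rho(a)^2$. This gives (\ref{identity}). Therefore $|\|\overline a\|-\rho(a)|\le3|T(a+\alpha,a)|/N(a+\alpha)$, and (1) applies. \qed

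\subsubsection{Proof of Lemma \ref{criterion}}
The penalty cancels the diagonal terms of $2\langle\hs_K,\hs_{K_0}\rangle$. Hence
\[
\crit(K)=\|\hs_K\|^2+\|\hs_{K_0}\|^2-2(1-1/n)\langle\hs_K,s_{K_0}\rangle-2T(\xi_K,\xi_{K_0}).
\]
Up to terms not depending on $K$, this equals
\[
y_K^2-2\langle\hs_K-u,(1-1/n)s_{K_0}-u\rangle-2T_K,
\]
and (\ref{basic}) follows. Under the additional hypothesis, (\ref{basic}) gives
\[
(y_{\hK}-\Lambda-\delta)^2\le(y_K+\Lambda+\delta)^2+4\Lambda^2.
\]
Taking square roots concludes the proof. \qed

\subsubsection{Proof of Lemma \ref{maximal}}
By homogeneity, assume that $[Z_1]_p=1$ in the first case and $[Z_1]_{\exp}=1$ in the second.

In the first case, let $L:=\lceil\log M\rceil$ and $\tau:=(n/L)^{1/p}$. Then $\E(Z_1^2\one_{|Z_1|>\tau})\le\tau^{2-p}=\tau^2L/n$. In the second case, let $\tau:=2\log n$. Then $\E(Z_1^2\one_{|Z_1|>\tau})\le\cc e^{-\tau/2}=\cc/n$. So (\ref{tau}) holds in both cases.

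Put $Z_i':=Z_i\one_{|Z_i|\le\tau}$ and $u_i:=K_0(X_i,.)/\sqrt{\mm n}$. Assumption \ref{assumption_K} gives
\begin{equation}\label{u}
\|u_i\|\le1\quad\text{and}\quad n\E(\langle u_i,\psi\rangle^2)\le\|\psi\|^2.
\end{equation}
The contribution of the $Z_i-Z_i'$ to $\hs_{K_0}-s_{K_0}$ is a centered empirical mean, whose expected squared norm is at most $\mm\E(Z_1^2\one_{|Z_1|>\tau})$. It remains to show that $\E(W^2)\le\cc n\mathfrak r_n$, where
\[
W:=\max_{l\le M}\left|\sum_i\langle\psi_l,Z_i'u_i-\E(Z_i'u_i)\rangle\right|\quad\text{and}\quad\|\psi_l\|\le1.
\]

\textbf{Exponential moment.} For a fixed $l$, the variables $\zeta_i:=\langle\psi_l,Z_i'u_i\rangle/\tau$ satisfy $|\zeta_i|\le1$ and $\sum_i\E(\zeta_i^2)\le1$. For $\gamma>0$ and $|z|\le1$, we have $e^{\gamma z}\le1+\gamma z+e^\gamma z^2$. This yields Bennett's bound
\[
\E\exp\left(\pm\gamma\sum_i(\zeta_i-\E\zeta_i)\right)\le\exp(e^\gamma).
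\]
With $\gamma:=\log\log M$, a union bound gives $\PP(\gamma W/\tau>2\log(M)+x)\le2e^{-x}$ for all $x>0$. Hence $\E(W^2)\le\cc\tau^2(\log(M)/\gamma)^2$, as required.

\textbf{Moment of order $p$.} Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the finite rank operator $S:=\sum_iZ_i'^2u_i\otimes u_i$. Let $P$ be the projection on its first $L$ eigenvectors. Let $\Sigma:=\sum_i\epsilon_iZ_i'u_i$, with independent signs $\epsilon_i$.

Given the sample, $\E_\epsilon\|P\Sigma\|^2=\mu_1+\dots+\mu_L$. Each $\langle\psi_l,\Sigma-P\Sigma\rangle$ is a Rademacher sum of variance at most $\mu_{L+1}$, so the maximum of their squares has mean at most $\cc L\mu_{L+1}$. Let $j:=\lceil p/2\rceil$. By symmetrization and H\"older's inequality,
\begin{equation}\label{kyfan}
\E(W^2)\le4\E\left(\max_{l\le M}\langle\psi_l,\Sigma\rangle^2\right)\le\cc\E(\mu_1+\dots+\mu_L)\le\cc L^{1-1/j}\E(\tr S^j)^{1/j}.
\end{equation}
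We claim that
\begin{equation}\label{trace}
\E(\tr S^j)\le\cc n\E(Z_1'^{2j}).
\end{equation}
This is an inequality of noncommutative Rosenthal type (see \cite{JX08}), which we prove directly. Write $S=H+zu_1\otimes u_1$ with $z:=Z_1'^2$, so that $H$ is independent of $(X_1,Y_1)$. Let $\pi$ be the spectral measure of $H$ at $u_1$. Its mass is $\|u_1\|^2\le1$.

In the expansion of $\langle u_1,S^{j-1}u_1\rangle$, a word with $i$ factors $zu_1\otimes u_1$ contributes $z^i\prod_{l=0}^i\int x^{\alpha_l}\pi(dx)$, where $\alpha_0+\dots+\alpha_i=j-1-i$. By H\"older's inequality, this is at most $z^i\int x^{j-1-i}\pi(dx)$. Summing over the words and using Young's inequality,
\[
z\langle u_1,S^{j-1}u_1\rangle\le\int z(x+z)^{j-1}\pi(dx)\le\frac12\langle u_1,H^ju_1\rangle+\cc z^j.
\]
The left-hand side has expectation $\E(\tr S^j)/n$, which is finite. By (\ref{u}), $n\E(\langle u_1,H^ju_1\rangle|H)\le\tr H^j\le\tr S^j$. This proves (\ref{trace}).

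Finally, $n\E(Z_1'^{2j})\le n\tau^{2j-p}=L\tau^{2j}$. So (\ref{kyfan}) gives $\E(W^2)\le\cc L\tau^2\le\cc n\mathfrak r_n$. \qed

\subsubsection{Proof of Lemma \ref{weak}}
For $\|\psi\|\le1$, the function $g(x):=\langle K(x,.),\psi\rangle$ satisfies $\|g\|\le c_0$ and $\|g\|_\infty\le c_0\sqrt n$. So $\int|g|^p\le c_0^pn^{p/2-1}$. By Rosenthal's inequality,
\[
\E|\langle\psi,\hs_K-s_K\rangle|^p\le\cc\left(\frac1n\int v_2g^2\right)^{p/2}+\frac\cc{n^{p-1}}\int v_p|g|^p\le\cc\left(\frac{c_0\sigma_p}{\sqrt n}\right)^p.
\]
This is the claimed bound. \qed

\subsubsection{Proof of Lemma \ref{summation}}
Bound the maximum by the sum. For $x\ge0$ and $y>0$, we have $(x-y)_+\le x\wedge(x^{p/2}y^{1-p/2})$. So the contribution of $\Omega$ is at most
\[
\frac\cc n\sum_{i\ge0}(i+1)^{d-1}\left(1\wedge(\theta^2e^{\eta i})^{1-p/2}\right)\le\frac\cc n\left(\frac{\log(e/\theta)}\eta\right)^d,
\]
as one sees by splitting the sum at $i=2\log(1/\theta)/\eta$.

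Choose $z$ such that $\E(Z_1^2\wedge z)\ge3\E(Z_1^2)/4$. Hoeffding's inequality for the $Z_i^2\wedge z$ gives $\PP(\Omega^c)\le e^{-n/\cc}$. By H\"older's inequality, the contribution of $\Omega^c$ is at most $\cc n^{-1}(\log(n)/\eta)^d\PP(\Omega^c)^{1-2/p}\le\cc/(n\eta^d)$. \qed

\subsection{Proof of Proposition \ref{variance}}
Let $a:=\xi_K-s_K$. Then $\overline a=\hs_K-s_K$ and $\rho(a)=D(a)^{1/2}$. By (\ref{norm_s}),
\[
|\rho(a)-D_K^{1/2}|\le\|s_K\|/\sqrt n\le\cc\sigma_2/\sqrt n.
\]
The result follows from Lemmas \ref{decoupling}.(2) and \ref{weak}. \qed

\subsection{Proof of Theorem \ref{small_ball}}
Let $A_i:=\{|Z_i|\le\tau\}$. If $\PP(A_1)<1/2$, then $\E(Z_1^2)\le3\E(Z_1^2\one_{A_1^c})$, and the result follows from $\max_KD_K\le\mm n^{-1}\sum_iZ_i^2$. So assume that $\PP(A_1)\ge1/2$.

Fix $K$, and put $w_i:=\xi_{K,i}/(\tau\sqrt{\mm n})$ and $\mu_K:=n\E(\|w_1\|^2\one_{A_1})$. Then
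\begin{equation}\label{w}
\|w_1\|\one_{A_1}\le1\quad\text{and}\quad n\E(\langle w_1,\psi\rangle^2\one_{A_1})\le\|\psi\|^2.
\end{equation}

\textbf{Step 1.} We show that, for every $v\in\LL^2(\R^d)$,
\begin{equation}\label{laplace}
\E\exp\left(-\frac12\Big\|\sum_iw_i-v\Big\|^2\right)\le3e^{-\mu_K/80}.
\end{equation}
We follow the characteristic function approach to small ball probabilities (see Esseen \cite{E68}). An orthogonal projection preserves (\ref{w}) and increases the left-hand side of (\ref{laplace}). By monotone convergence, it is thus enough to work in finite dimension.

Put $\widetilde w:=(w_1-w_2)\one_{A_1\cap A_2}$ and $F(x):=(n\E\sin^2(\langle x,\widetilde w\rangle/2))^{1/2}$. The characteristic function $\phi$ of $w_1$ satisfies $1-|\phi|^2\ge2F^2/n$, so $|\phi|^n\le e^{-F^2}$. Let $\gamma$ be a standard Gaussian vector. The left-hand side of (\ref{laplace}) equals $\E(e^{-\mathbf i\langle\gamma,v\rangle}\phi(\gamma)^n)$, which is at most $\E(e^{-F(\gamma)^2})$.

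By (\ref{w}), $\|\widetilde w\|\le2$ and $n\|\E(w_1\one_{A_1})\|^2\le1$. Therefore
\begin{align*}
\E(F(\gamma)^2)&=\frac n2\E(1-e^{-\|\widetilde w\|^2/2})\ge\frac n{10}\E\|\widetilde w\|^2\\
&=\frac{2\PP(A_1)\mu_K-2n\|\E(w_1\one_{A_1})\|^2}{10}\ge\frac{\mu_K-2}{10}.
\end{align*}
By Minkowski's inequality and (\ref{w}), $F$ is $1$-Lipschitz. Let $\overline F:=\E F(\gamma)$. The Gaussian Poincar\'e and concentration inequalities (see \cite{BLM}) give $\operatorname{var}F(\gamma)\le1$ and $\PP(F(\gamma)\le\overline F-x)\le e^{-x^2/2}$ for $x\ge0$. Hence $\overline F^2\ge(\mu_K-12)/10$, and
\[
\E(e^{-F(\gamma)^2})\le e^{-\overline F^2/4}+e^{-\overline F^2/8}\le2e^{-(\mu_K-12)/80}.
\]
This proves (\ref{laplace}).

\textbf{Step 2.} Take $v:=\sqrt{n/\mm}\,u/\tau$, and put
\[
U_K:=\sum_i\|w_i\|^2\one_{A_i}-2\mu_K\quad\text{and}\quad U_K':=\frac{\mu_K}{80}-\frac12\Big\|\sum_iw_i-v\Big\|^2.
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\E(e^{U_K})\le1$. By (\ref{laplace}), $\E(e^{U_K'})\le3$. By Jensen's inequality, $\max_K(U_K)_+$ and $\max_K(U_K')_+$ both have expectation at most $\log(1+3M)$. The theorem follows, because
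\[
D_K-80\|\hs_K-u\|^2\le\frac{\mm\tau^2}n(U_K+160U_K')+\frac\mm n\sum_iZ_i^2\one_{A_i^c}
\]
for every $K\in\Kn$. \qed

\subsection{Proof of Theorem \ref{general}}
Use the notation of Lemma \ref{criterion} with $u=s_{K_0}$. Assumption \ref{assumption_K} and the Cauchy-Schwarz inequality give $\|u\|^2\le\mm\E(Z_1^2)\le\cc\mm n\mathfrak r_n$.

By Lemmas \ref{decoupling}.(1) and \ref{maximal}, there is $\Lambda_0\ge0$ with $\E(\Lambda_0^2)\le\cc\mm\mathfrak r_n$ such that $|T_K|\le\Lambda_0N(\xi_K-u)$ for all $K$. By Theorem \ref{small_ball} and (\ref{tau}), there is $\Lambda_1\ge0$ with $\E(\Lambda_1^2)\le\cc\mm\mathfrak r_n$ such that, for all $K$,
\[
N(\xi_K-u)^2\le y_K^2+2D_K+2\|u\|^2/n\le161y_K^2+\Lambda_1^2.
\]
So Lemma \ref{criterion} applies with $\Lambda:=13\Lambda_0+\Lambda_1$ and $\delta=\|u\|/n$. Two triangle inequalities give (\ref{pathwise}) with $\Delta:=2\delta+4\Lambda$. The last assertion follows from
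\begin{equation}\label{square}
(x+y)^2\le(1+\vartheta)x^2+2y^2/\vartheta,
\end{equation}
which holds for all $x,y\ge0$. \qed

\subsection{Proof of Theorem \ref{bandwidth}}
Write $h_q=e^{-t_q}$, and use Lemma \ref{criterion} with $u=s$. Then $\delta\le\|s_{K_0}-s\|+\cc\sigma_2/n$. Put $a^t:=\xi_{K_h}-s$, $y_t:=\|\overline{a^t}\|$ and $T_t:=T(a^t,\xi_{K_0})$. The values of $t$ corresponding to $\mathcal H$ are covered by the cubes
\[
B_l:=l+[0,1]^d,\qquad l\in\mathcal L:=\{0,\dots,\lfloor\log(n)/d\rfloor\}^d.
\]
Put $\rho_l:=\inf_{t\in B_l}\rho(a^t)$. In the first two steps, $p\ge2$ and $\sigma_p<\infty$.

\textbf{Step 1: derivatives.} For $A\subset\{1,\dots,d\}$, let $\partial_A:=\prod_{q\in A}\partial/\partial t_q$. Dilations act continuously on $\LL^2(\R)$, so $\partial_Ak_h$ exists in $\LL^2(\R^d)$ and is continuous in $t$. It is obtained from $k_h$ by replacing $k$ with $\dot k$ in the coordinates $q\in A$. Put $a^{t,A}:=\partial_Aa^t$. On the cubes, $\prod_qh_q^{-1}\le e^dn$. So Young's inequality and Lemma \ref{weak} give
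\begin{equation}\label{lambda}
\lambda_{p,1}(a^{t,A})+\lambda_{p,1}(\xi_{K_0})\le\cc\sigma_p/\sqrt n.
\end{equation}
We claim that, for every $A$ and $t\in B_l$,
\begin{equation}\label{rho}
\rho(a^{t,A})\le\cc(\rho_l+\sigma_2/\sqrt n).
\end{equation}
Let $t'\in B_l$ and $\chi_t(\omega):=\max_q(1\wedge|h_q\omega_q|^r)$. Note that $\chi_t\le e^r\chi_{t'}$. Assumption \ref{assumption_k} implies $|\F k|\le1$, and then
\[
\mathfrak a^{-1}\chi_t(\omega)\le1-\min_q|\F k(h_q\omega_q)|\le|1-\F k_h(\omega)|\le d\mathfrak a\chi_t(\omega).
\]
It also gives $|\F\partial_Ak_h|\le\mathfrak a^d\chi_t$ for $A\ne\emptyset$. Now $\E a_1^{t,A}$ equals $k_h*s-s$ if $A=\emptyset$, and $(\partial_Ak_h)*s$ otherwise. By Plancherel's theorem, $\|\E a_1^{t,A}\|\le\cc\|\E a_1^{t'}\|$.

Next, by (\ref{norm_s}),
\begin{equation}\label{diagonal}
\left|D(a^{t,A})^{1/2}-\|\dot k\|^{|A|}\|k\|^{d-|A|}\,\frac{e^{(t_1+\dots+t_d)/2}}n\Big(\sum_iZ_i^2\Big)^{1/2}\right|\le\frac{\sigma_2}{\sqrt n},
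\end{equation}
where the norms of $k$ and $\dot k$ are taken in $\LL^2(\R)$. Hence $D(a^{t,A})^{1/2}\le\cc(D(a^{t'})^{1/2}+\sigma_2/\sqrt n)$. Combining the two bounds and taking the infimum over $t'$ proves (\ref{rho}).

\textbf{Step 2: control on one cube.} For $t\in B_l$, let $\Gamma_t$ be the sum of $\sigma_2/\sqrt n$ and of all the variables
\[
\left|\|\overline{a^{t,A}}\|-\rho(a^{t,A})\right|,\qquad\frac{|T(a^{t,A},\xi_{K_0})|}{N(a^{t,A})},\qquad\frac{|T(a^{t,A}+\E a_1^{t,A},a^{t,A'})|}{N(a^{t,A}+\E a_1^{t,A})},
\]
for $A,A'\subset\{1,\dots,d\}$. By Lemma \ref{decoupling} and (\ref{lambda}), $[\Gamma_t]_p\le\cc\sigma_p/\sqrt n$. By (\ref{identity}) and (\ref{rho}), the denominators above are at most $\cc(\rho_l+\Gamma_t)$.

Let $F$ be either $t\mapsto T_t$ or $t\mapsto y_t^2-\rho(a^t)^2=T(a^t+\E a_1^t,a^t)$. By bilinearity and the Leibniz rule,
\[
|\partial_AF(t)|\le\cc\Gamma_t(\rho_l+\Gamma_t)\quad\text{for all }A\text{ and }t\in B_l.
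\]
Applying $\sup_{[0,1]}|g|\le\int_0^1(|g|+|g'|)$ in each coordinate gives $\sup_{B_l}|F|\le\sum_A\int_{B_l}|\partial_AF|$. Let $\Lambda_l:=\cc(\int_{B_l}\Gamma_t^2dt)^{1/2}$, with $\cc$ large enough. Then $[\Lambda_l]_p\le\cc\sigma_p/\sqrt n$ by Jensen's inequality, and
\[
|T_t|\vee|y_t^2-\rho(a^t)^2|\le\Lambda_l(\rho_l+\Lambda_l)\quad\text{for all }t\in B_l.
\]
In particular, $\rho_l^2\le y_t^2+\Lambda_l\rho_l+\Lambda_l^2$. So, simultaneously for all $t\in B_l$,
\begin{equation}\label{cube}
\rho_l\le y_t+2\Lambda_l\quad\text{and}\quad|T_t|\le\Lambda_l(y_t+3\Lambda_l).
\end{equation}

\textbf{Step 3: conclusion.} For item (1), take $p=2$ and $\Lambda:=2\max_l\Lambda_l$. Then
\[
\E(\Lambda^2)\le4\sum_{l\in\mathcal L}\E(\Lambda_l^2)\le\cc\sigma_2^2\frac{\log(n)^d}n.
\]
Lemma \ref{criterion} and (\ref{square}) give the result.

For item (2), let $\theta:=\vartheta/28$. By (\ref{cube}), $\rho_l^2\le2y_t^2+8\Lambda_l^2$, and then
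\[
|T_t|\le3\theta y_t^2+\frac{12}\theta\Lambda_l^2-\theta\rho_l^2\quad\text{for all }t\in B_l.
\]
By (\ref{diagonal}), $n\rho_l^2\ge\frac14\|k\|^{2d}\E(Z_1^2)e^{|l|}\one_\Omega-\sigma_2^2$. So Lemma \ref{summation} with $\eta=1$ provides $R\ge0$ such that, on all the cubes,
\[
|T_t|\le3\theta y_t^2+R,\qquad\text{with}\quad\E(R)\le\cc\frac{\log(e/\theta)^d}{\theta n}.
\]
By (\ref{basic}), $(1-7\theta)y_{\hK}^2\le(1+7\theta)\min_Ky_K^2+4R+2\delta^2/\theta$. It remains to take expectations and to note that $(1+7\theta)/(1-7\theta)\le1+\vartheta$. \qed

\subsection{Proof of Theorem \ref{projection}}
Here monotonicity replaces smoothness, in the spirit of Kneip's analysis of ordered smoothers \cite{K94}. We index all quantities by $m$ instead of $K_m$. Let $\Pi_m$ be the orthogonal projection with kernel $K_m$, and put
\[
\nu:=\hs_{K_0}-s_{K_0},\qquad g_m:=s_{K_0}-s_m,\qquad E_m:=\|\Pi_m\nu\|=\|\hs_m-s_m\|.
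\]
Let $y_m^2:=E_m^2+\|g_m\|^2$. The penalty equals $2D_m$. By orthogonality,
\begin{equation}\label{crit_projection}
\begin{split}
\|\hs_m-s\|^2&=y_m^2+\|s_{K_0}-s\|^2,\\
\crit(K_m)&=y_m^2+2(D_m-E_m^2)+2\langle g_m,\nu\rangle+\|\nu\|^2.
\end{split}
\end{equation}
Let $0<\theta\le\theta_0$, where $\theta_0\le1$ is small enough in terms of $\mathfrak b$ and $d$. Take $p=2$ for item (1).

\textbf{Step 1: the quadratic term.} Group the indices $m$ according to $l:=(\lfloor\log(m_q)/\theta\rfloor)_{q\le d}$. There are at most $\cc(\log(n)/\theta)^d$ nonempty groups. Each is a box, with a least element $m^-$ and a greatest element $m^+$, and $m_q^+\le e^\theta m_q^-$. By Assumption \ref{assumption_phi},
\[
D_{m^+}\le(1+\mathfrak b^2(e^\theta-1))^dD_{m^-}\quad\text{and}\quad D_{m^-}\ge\frac{\E(Z_1^2)e^{\theta|l|}}{2\mathfrak b^dn}\one_\Omega.
\]
Let $\Lambda_l:=|E_{m^-}-D_{m^-}^{1/2}|+|E_{m^+}-D_{m^+}^{1/2}|$. By Proposition \ref{variance}, $[\Lambda_l]_p\le\cc\sigma_p/\sqrt n$.

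Both $E_m$ and $D_m$ are nondecreasing in each coordinate of $m$. So, throughout the box,
\[
|E_m-D_m^{1/2}|\le\Lambda_l+\cc\theta D_m^{1/2}.
\]
Since $\theta\le\theta_0$, this implies $D_m^{1/2}\le2(E_m+\Lambda_l)$, and then $|D_m-E_m^2|+\theta D_m\le\cc\theta E_m^2+\cc\Lambda_l^2/\theta$. Therefore, for all $m$,
\begin{equation}\label{R1}
|D_m-E_m^2|\le\cc\theta y_m^2+R_1,\qquad R_1:=\max_l\left(\frac\cc\theta\Lambda_l^2-\frac{\theta\E(Z_1^2)e^{\theta|l|}}{2\mathfrak b^dn}\one_\Omega\right)_+.
\end{equation}

\textbf{Step 2: the linear term.} We use a second partition, adapted to $s$. For $q\le d$ and $1\le j\le m_{\max}$, let
\[
\beta_q(j):=\frac{\sigma_2^2}n+\sum_{i\in\{1,\dots,m_{\max}\}^d,\ i_q>j}\langle s,\varphi_{i_1}\otimes\dots\otimes\varphi_{i_d}\rangle^2.
\]
This function is nonincreasing, and $1\le n\beta_q/\sigma_2^2\le n+1$ by (\ref{norm_s}). Group the indices $m$ according to
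\[
l:=\left(\left\lfloor\theta^{-2}\log(n\beta_q(m_q)/\sigma_2^2)\right\rfloor\right)_{q\le d}.
\]
There are at most $\cc(\log(n)/\theta^2)^d$ nonempty groups. Each is a deterministic box, with a least element $m^-$. For $m$ in this box,
\[
G_m^2:=\|g_m\|^2+\frac{\sigma_2^2}n\ge\max_q\beta_q(m_q)\ge\frac{\sigma_2^2}ne^{\theta^2|l|/d}
\]
and
\[
\|g_{m^-}-g_m\|^2\le\sum_{q=1}^d(\beta_q(m_q^-)-\beta_q(m_q))\le d(e^{\theta^2}-1)G_m^2\le2d\theta^2G_m^2.
\]
Let $\Lambda_l':=|\langle g_{m^-},\nu\rangle|/\|g_{m^-}\|$. By Lemma \ref{weak}, $[\Lambda_l']_p\le\cc\sigma_p/\sqrt n$. The vector $g_{m^-}-g_m=s_m-s_{m^-}$ lies in the range of $\Pi_m$. Hence
\[
|\langle g_m,\nu\rangle|\le\|g_{m^-}\|\Lambda_l'+\|g_{m^-}-g_m\|E_m\le\cc G_m\Lambda_l'+\cc\theta G_mE_m.
\]
Since $G_m^2+E_m^2=y_m^2+\sigma_2^2/n$, we get, for all $m$,
\begin{equation}\label{R2}
|\langle g_m,\nu\rangle|\le\cc\theta y_m^2+R_2,\qquad R_2:=\frac{\cc\sigma_2^2}n+\max_l\left(\frac\cc\theta\Lambda_l'^2-\frac{\theta\sigma_2^2e^{\theta^2|l|/d}}n\right)_+.
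\end{equation}

\textbf{Step 3: conclusion.} The constants in (\ref{R1}) and (\ref{R2}) depend only on $\mathfrak b$ and $d$. Take for $\theta$ a small enough multiple of $\vartheta$. By (\ref{crit_projection}), the selected index $\widehat m$ satisfies $y_{\widehat m}^2\le(1+\vartheta)\min_my_m^2+\cc(R_1+R_2)$. Adding $\|s_{K_0}-s\|^2$ to both sides,
\[
\|\hs_{\hK}-s\|^2\le(1+\vartheta)\min_m\|\hs_m-s\|^2+\cc(R_1+R_2).
\]
For item (1), drop the negative terms in $R_1$ and $R_2$ and bound the maxima by sums. This gives $\E(R_1+R_2)\le\cc\sigma_2^2\log(n)^d/(\theta^{2d+1}n)$. For item (2), apply Lemma \ref{summation} to $R_1$ with $\eta=\theta$, and to $R_2$ with $\eta=\theta^2/d$. This gives $\E(R_1+R_2)\le\cc\log(e/\theta)^d/(\theta^{2d+1}n)$. \qed

\end{document}
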